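# The Price of Decisions in Compiling Bounded-Treewidth Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Monet and Senellart showed that Boolean circuits of treewidth $k$ can be compiled to structured deterministic DNNFs, at a cost linear in the circuit and singly exponential in $k$. We determine what becomes of this bound when the target must work by deciding on variables. For large $k$ and $n\ge16^k$, circuits with $n$ variables, unbounded fan-in and treewidth $k$ have worst-case size $n^{\Theta(2^k)}$ as OBDDs, as FBDDs and as decision-DNNFs. The same holds if the target may also use negations and all decomposable binary connectives. The best known lower bound on the exponent was $\Omega(k)$, already for OBDDs. For monotone circuits, the exponent is $\Theta(2^k/\sqrt k)$. It follows that the worst-case factor width is $2^{\Theta(2^k)}$. We also show that compressed sentential decision diagrams need size $n^{2^{\Omega(k)}}$ in the worst case, for $n$ ranging from $16^k$ to a triple exponential of $k$. Last, we exhibit a fixed Datalog query whose lineages on instances of treewidth $k$ attain the monotone exponent.

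## 1 Introduction

The probability of a query on a probabilistic database can be computed from its *lineage*, the Boolean function that tells which sets of facts satisfy the query. On treelike data, lineages have circuits of bounded treewidth [2], and *knowledge compilation* turns these circuits into forms where probabilities are easy to compute. Amarilli, Monet and Senellart [1, Theorem 5] showed that a circuit with a tree decomposition $T$ of width $k$ can be compiled in time $|T|\times2^{O(k)}$ to a structured deterministic decomposable negation normal form (d-SDNNF). The size can be brought down to $n\times2^{O(k)}$, where $n$ is the number of variables [3].

Their construction guesses the values of internal gates. Most compilation targets used in practice cannot guess, and must *decide* on the input variables instead. This is true of ordered and free binary decision diagrams (OBDDs and FBDDs), and of decision-DNNFs, the traces of DPLL-based model counters [4]. In this paper, we study how much of the bound of [1] survives for such targets.

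The known bounds are far apart. Jha and Suciu [5] showed that circuits of bounded treewidth have OBDDs of polynomial size, and their subfunction count (see also [6, Lemma 1]) gives size $n^{O(k2^k)}$. Razgon proved a lower bound of $n^{\Omega(k)}$ for OBDDs and FBDDs [7, 8]. His examples are CNFs of treewidth $k$, which have decision-DNNFs of size $2^{O(k)}n$ [9]. Related bounds are known for restricted decision-DNNFs [10, 11]. Classical hard functions such as the hidden weighted bit [12] have circuits of treewidth $O(\log n)$, so OBDD size must somehow be doubly exponential in $k$. All of this is compatible with a bound of the form $F(k)\times n^{O(k)}$.

Our first and main contribution (Sections 3 and 4) is to close this exponential gap in the exponent of $n$. The lower bound holds for the *decomposable logic decision diagrams* (DLDDs) of Beame, Li, Roy and Suciu [13], which extend decision-DNNFs with negations and all decomposable binary connectives. As in [1], circuits have unbounded fan-in. All hidden constants are absolute.

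**Result 1 (Theorems 3 and 4).** *Let $k$ be large enough and $n\ge16^k$. Over circuits with at most $n$ variables and treewidth at most $k$, the worst-case size of a smallest OBDD, FBDD, decision-DNNF or DLDD is $n^{\Theta(2^k)}$. Over monotone circuits, it is $n^{\Theta(2^k/\sqrt k)}$.*

Thus, adaptive variable orders and component decomposition together save at most a constant factor in the worst-case exponent.

Our second contribution concerns *factor width* [6], which governs the size of the tree decision diagrams of Capelli, Choi, Mengel, Muñoz and Van den Broeck [14].

**Result 2 (Corollary 10).** *The largest factor width of a circuit of treewidth $k$ is $2^{\Theta(2^k)}$.*

So the upper bound $2^{O(k2^k)}$ of Bova and Szeider [6] is nearly optimal. A bound of $3^{k+2}$ is stated in [14], and Result 2 shows that it cannot hold for general circuits.

Third, we consider sentential decision diagrams (SDDs) [15], which decide on formulas instead of single variables. Whether the compilation theorem extends to SDDs is asked in [1]. We study their canonical form, *compressed* SDDs. These have size at most $n^{O(2^k)}$, because they generalize OBDDs, and at most $n$ times a triple exponential of $k$ [6]. Compression was known to be costly on a fixed v-tree [16]. We show in Section 5 that, whatever the v-tree, the exponent of $n$ remains exponential in $k$ until the size is triply exponential.

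**Result 3 (Theorem 11).** *There is $\varepsilon>0$ such that, for $k$ large enough and $n\ge16^k$, some circuit with at most $n$ variables and treewidth at most $k$ requires compressed SDDs of size at least $\min\{n^{2^{\varepsilon k}},\,2^{2^{2^{\varepsilon k}}}\}$.*

Our fourth contribution (Section 6) returns to query evaluation.

**Result 4 (Theorem 18).** *There is a fixed monadic Datalog query such that, for $k$ large enough and $n\ge32^k$, its lineages on instances with at most $n$ facts and treewidth at most $k$ have worst-case OBDD and DLDD size $n^{\Theta(2^k/\sqrt k)}$.*

The lower bounds share one idea. About $k$ gates, placed in every bag, hold an *address* that selects one of exponentially many tests. The circuit runs only the selected test. As in the hidden weighted bit, the address depends on the whole input, so a diagram must prepare for all tests at once. In Section 4, we combine this idea with the bottleneck counting of Razgon [8], also used in [3].

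## 2 Preliminaries

**Functions and circuits.** Logarithms are in base 2. We identify a valuation of a set $X$ of variables with the set $x\subseteq X$ of its true variables, which we call *marked*. For a function $f$ on $X$ and for $S\subseteq X$, the *subfunction* $f[S,x]$ maps $z\subseteq X\setminus S$ to $f((x\cap S)\cup z)$.

A *circuit* has one gate per variable, not-gates, and and-gates and or-gates of unbounded fan-in. It is *monotone* if it has no not-gate. Its *treewidth* is that of its underlying undirected graph.

**Decision diagrams.** A *DLDD* is a rooted DAG. Write $V(g)$ for the set of variables tested at or below a node $g$. Each node is one of the following:

- a constant;
- a *decision node*, which tests a variable outside $V(g_0)\cup V(g_1)$ and continues with its child $g_0$ or $g_1$;
- a *negation node*, with one child;
- a *combination node*, which applies a binary Boolean operation to children $g_1,g_2$ with $V(g_1)\cap V(g_2)=\emptyset$.

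The size $|D|$ of a diagram $D$ is its number of nodes. *Decision-DNNFs* have no negation nodes and combine only by conjunction. *FBDDs* have only constants and decision nodes. *OBDDs* are FBDDs that follow one variable order. Diagrams are always on the variables of the function they represent.

**V-trees and SDDs.** A *v-tree* is an ordered full binary tree whose leaves are the variables. For a node $v$, we write $Z_v$ for the set of leaves below $v$, and $Z_v^<$ and $Z_v^>$ for the sets of leaves to their left and to their right. The *factor width* of $f$ is the minimum, over v-trees, of $\max_v|\{f[Z_v,x]:x\subseteq X\}|$.

An *SDD* respecting a v-tree is a DAG of constants, literals and decompositions. A literal is attached to the leaf of its variable. A *decomposition* $\bigvee_s p_s\wedge q_s$ is attached to an internal node $v$. Its *primes* $p_s$ are constants or nodes attached in the left subtree of $v$, and they are satisfiable, mutually exclusive and exhaustive. Its *subs* $q_s$ are constants or nodes attached in the right subtree. The SDD is *compressed* if the subs of each decomposition are pairwise inequivalent.

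**Ternary trees.** Our examples are built on complete ternary trees. A *subtree* always consists of a node and all its descendants. A matching is *induced* if no edge joins two of its edges. Part (b) below is the classical argument showing that ternary trees have large pathwidth (see [17]).

**Lemma 1.** *Let $R$ be a complete ternary tree of height $h+q$.*

*(a) Every set $E$ of edges contains an induced matching of size at least $|E|/9$.*

*(b) Let $U_0\subseteq U_1\subseteq\cdots$ and $U'_0\supseteq U'_1\supseteq\cdots$ be sets of nodes with $U_i\cap U'_i=\emptyset$. Assume that every subtree of height $h$ meets both $U_i$ and $U'_i$ for some $i$. Then, for some $i$, there are $q+1$ edge-disjoint paths in $R$ from $U_i$ to $U'_i$.*

*Proof.* For (a), color each edge by the depth of its lower end modulo 3 and by the rank of that end among its siblings. Each of the nine classes is an induced matching.

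For (b), we use induction on $q$, the case $q=0$ being the assumption. The three child subtrees give indices $i_1\le i_2\le i_3$. The first subtree meets $U_{i_2}$ and the third meets $U'_{i_2}$. A path between these two nodes avoids the second subtree, so we can add it to the $q$ paths found there. ∎

## 3 Upper Bounds

We first give the upper bounds that we will match. The arguments follow [5, 6]. We only remove a factor $k$ from the exponent and treat the monotone case.

**Lemma 2.** *A function on $n$ variables with factor width $W$ has an OBDD of size $O(n^{1+\log W})$.*

*Proof.* Take an optimal v-tree, put the larger child first at each node, and order the variables from left to right. A path from the root turns right at most $\log n$ times. Hence every proper prefix $S$ of the order is a disjoint union of at most $\log n$ sets $Z_v$. The subfunctions $f[Z_v,x]$ determine $f[S,x]$, because we can exchange the valuations of these sets one at a time. So each level of the OBDD needs at most $W^{\log n}$ nodes. ∎

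**Theorem 3.** *A circuit with $n\ge2$ variables and treewidth at most $k$ has factor width $2^{O(2^k)}$ and an OBDD of size $n^{O(2^k)}$. If it is monotone, $2^k$ can be replaced by $2^k/\sqrt k$ in both bounds.*

*Proof.* Take a binary tree decomposition in which each variable has a leaf bag of its own, and add the output gate to all bags. These leaves induce a v-tree.

Let $v$ be a node of the v-tree and $b$ the corresponding bag. Call a gate outside $b$ *inner* if it occurs below $b$, and *outer* otherwise. No wire joins an inner gate to an outer gate. Inner variables are in $Z_v$, and outer variables are not.

List the gates of $b$ in topological order as $g_1,\dots,g_s$, where $s\le k+2$. Given a valuation of $Z_v$, we record a function $\varphi_i$ of the values of $g_1,\dots,g_{i-1}$, for each $i$. If $g_i\in Z_v$, it is the constant value of $g_i$. If $g_i$ is an and-gate, it is the conjunction of the inner inputs of $g_i$. Otherwise, it is their disjunction.

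From this record and a valuation of $X\setminus Z_v$, we can evaluate $g_1,\dots,g_s$ in turn, and thus the output. So the record determines the subfunction. There are at most $\prod_{i\le s}2^{2^{i-1}}\le2^{2^{k+2}}$ records.

If the circuit is monotone, so is each $\varphi_i$. By Hansel's theorem [18], there are at most $3^{\binom{i}{\lfloor i/2\rfloor}}$ monotone functions of $i$ variables, which leaves $2^{O(2^k/\sqrt k)}$ records. The OBDD bounds follow from Lemma 2. ∎

## 4 Lower Bounds on Decision Diagrams

We now show that Theorem 3 is optimal, even for DLDDs.

**Theorem 4.** *Let $k$ be large enough and $n\ge16^k$. There is a circuit with at most $n$ variables, $O(kn)$ wires and treewidth at most $k$ for which every DLDD has size $n^{\Omega(2^k)}$. There is a monotone circuit with the same parameters for which every DLDD has size $n^{\Omega(2^k/\sqrt k)}$.*

We prove this theorem in the rest of the section. We first define the function from a graph. We then show that a diagram must cut many edges of this graph before it can learn the address. Until that moment, combination nodes are useless, and each cut edge costs the diagram a constant factor in size.

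**Construction.** Fix integers $\ell$ and $r$ with $2\le r\le\ell-2$. Fix $m\ge6$ distinct sets $A_1,\dots,A_m\subseteq\{1,\dots,\ell\}$, each of size between 2 and $r$. Let $d\ge3$ satisfy $3^d\ge md$, and let $\Gamma$ be the complete ternary tree of height $2d$.

The set $X$ of variables consists of the triples $(j,u,i)$ with $1\le j\le\ell$, $u\in\Gamma$ and $-1\le i\le m$. Those with a given $j$ form *copy* $j$, and those with given $j$ and $u$ form a *column*. The graph $G$ on $X$ has two kinds of edges:

- *column edges* $\{(j,u,i-1),(j,u,i)\}$, for $0\le i\le m$;
- *tree edges of layer $i$*, namely $\{(j,u,i),(j,u',i)\}$, for $1\le i\le m$ and $u,u'$ adjacent in $\Gamma$.

Its degree is at most 6. The *starter* of a column is its edge $\{(j,u,-1),(j,u,0)\}$. Starters meet no tree edge.

The *address* $a(x)$ of a valuation $x$ is the set of copies in which $x$ contains a column edge. We set $f(x)=1$ if and only if

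- $|a(x)|>r$, or
- for some $i$, we have $a(x)=A_i$ and $x$ contains a tree edge of layer $i$.

**Lemma 5.** *The function $f$ has a circuit of treewidth at most $\ell+3$ with $O(\ell|X|+\ell\binom{\ell}{r+1})$ wires. If every $A_i$ has size $r$, the circuit can be taken monotone.*

*Proof.* For each copy $j$, let $a_j$ be an or-gate over one and-gate per column edge of the copy. For $1\le i\le m$, let $s_{j,u,i}$ be the conjunction of the variable $(j,u,i)$, of the gates $a_{j'}$ with $j'\in A_i$, and of fresh negations of the other gates $a_{j'}$. Let $p_{j,u}=\bigvee_i s_{j,u,i}$. The output is the disjunction of the gates $p_{j,u}\wedge p_{j,u'}$ for adjacent $u,u'$, and of the gates $\bigwedge_{j\in J}a_j$ for $|J|=r+1$. This circuit computes $f$.

Delete the output and the $\ell$ gates $a_j$. Every remaining cycle lies among the gates of a single column and passes through its gate $p_{j,u}$. So the remaining graph has treewidth at most 2. Adding the deleted gates to all bags gives width $\ell+3$.

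If every $A_i$ has size $r$, we omit the negations. When $|a(x)|\le r$, the conditions $a(x)\supseteq A_i$ and $a(x)=A_i$ are equivalent. When $|a(x)|>r$, the output is 1 in any case. ∎

**Open sets.** For $S\subseteq X$, let $\mathrm{cut}(S)$ be the number of edges of $G$ with exactly one end in $S$. A column is *empty* if it is disjoint from $S$, and *full* if it is contained in $S$. We call $S$ *open* if every copy has an empty column. Intuitively, a diagram that has read an open set and seen no edge knows nothing of the address.

**Lemma 6.** *Let $\emptyset=S_0\subset\dots\subset S_e$ grow by one variable at a time. If $\mathrm{cut}(S_i)\le md+5$ for all $i$, then $S_e$ is open.*

*Proof.* Assume that some copy has no empty column for $S_e$, and identify its columns with the nodes of $\Gamma$. Consider a subtree of height $d$, and the last $i$ for which it has an empty column. It then has exactly one. At most $md+5$ columns are neither empty nor full, as each of them contains a cut edge. The subtree has at least $3^d+3^{d-1}\ge md+9$ nodes, so it also has a full column.

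By Lemma 1(b), for some $i$ there are $d+1$ edge-disjoint paths of $\Gamma$ from full to empty columns. Each path yields a cut edge in each of the $m$ layers. Hence $\mathrm{cut}(S_i)\ge m(d+1)>md+5$, a contradiction. ∎

Given an open set $S$, we fix in each copy $j$ the starter $e_j$ of an empty column, and write $e_J=\bigcup_{j\in J}e_j$. Marking $e_J$ adds $J$ to the address and creates no tree edge.

**Ruling out decompositions.** Call a function *separable* if it can be written $\varphi_1(V_1)\circ\varphi_2(V_2)$, where $\circ$ is a binary operation, $(V_1,V_2)$ is a partition of its variables, and the function depends on a variable of each part.

**Lemma 7.** *If $x$ is an independent set of $G$ and $S$ is open, then $\varphi=f[S,x]$ is neither constant nor separable.*

*Proof.* In $\varphi$, set all variables outside $e_1,\dots,e_\ell$ to 0. The resulting function $\psi$ tests whether more than $r$ of these pairs are entirely marked. So $\varphi$ is not constant.

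We first check that $\psi$ is not separable. As $\psi$ is monotone, a separation would express it as a disjunction or a conjunction of two functions on disjoint variables. In the first case, each prime implicant would lie within one part. But any two variables share a prime implicant, since $r+1\ge2$. In the second case, each prime implicate would lie within one part. But any two variables from different pairs share a prime implicate, since $\ell-r\ge2$. In both cases, one part would be empty.

Now assume that $\varphi=\varphi_1(V_1)\circ\varphi_2(V_2)$ is a separation. By the above, all pairs $e_j$ lie in the same part, say $V_1$. For $y\subseteq V_2$, the function $\varphi(\cdot,y)$ is $\varphi_1$, $\neg\varphi_1$ or a constant. It is always true on $e_1\cup\dots\cup e_\ell$, and $\varphi(\cdot,\emptyset)$ is not constant. So either $\varphi(\cdot,y)=\varphi(\cdot,\emptyset)$, or $\varphi(\cdot,y)$ is the constant 1. In the second case, call $y$ *forcing*.

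As $\varphi$ depends on $V_2$, some $y$ is forcing. Then $f((x\cap S)\cup y)=1$, so the address of this valuation contains some $j$. Let $y_0$ be the part of $y$ in copy $j$, and take $J$ of size $r$ with $j\notin J$. We have $\varphi(e_J,y_0)=1$ and $\varphi(e_J,\emptyset)=0$, so $y_0$ is forcing too. But the address of $(x\cap S)\cup y_0$ is $\{j\}$, so $\varphi(\emptyset,y_0)=0$, a contradiction. ∎

**Bottlenecks.** Next, we show that few independent sets can share a subfunction at a large open cut.

**Lemma 8.** *Let $S$ be open with $\mathrm{cut}(S)\ge md$, and let $\varphi$ be any function. A uniformly random independent set $x$ of $G$ satisfies $f[S,x]=\varphi$ with probability at most $e^{-md/768}$.*

*Proof.* Let $\mathcal I$ be the family of independent sets $x$ with $f[S,x]=\varphi$. We claim that every cut edge has an end that belongs to no member of $\mathcal I$.

Otherwise, there are an edge $\{v,w\}$ and sets $x,x'\in\mathcal I$ with $v\in x\cap S$ and $w\in x'\setminus S$. Let $j$ be the copy of $w$. If a column edge joins $w$ to $x\cap S$, let $J$ be a set of size $r$ with $j\notin J$. If not, then $\{v,w\}$ is a tree edge of some layer $i$, and we let $J=A_i$. Put $z=\{w\}\cup e_J$, which is disjoint from $S$.

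The address of $(x\cap S)\cup z$ has size $r+1$ in the first case, and equals $A_i$ in the second. In both cases $f[S,x](z)=1$. On the other hand, $(x'\cap S)\cup\{w\}$ is independent, being a subset of $x'$. So $(x'\cap S)\cup z$ has address $J$ and contains no tree edge, and $f[S,x'](z)=0$. This contradiction proves the claim.

Hence all members of $\mathcal I$ avoid a fixed set of at least $md/6$ vertices. Now, among the independent sets avoiding a set $U$, a fraction at least $2^{-7}$ contain any given $w\notin U$. Indeed, removing the neighbors of $w$ and adding $w$ is a map that is at most $2^7$-to-one. So the probability of $\mathcal I$ is at most $(1-2^{-7})^{md/6}\le e^{-md/768}$. ∎

**Concluding the proof.** We now follow inputs through a diagram.

**Lemma 9.** *Every DLDD $D$ for $f$ has size at least $e^{md/768}/(12|X|)$.*

*Proof.* Given an independent set $x$, we walk down from the root. At a decision node we follow $x$, and at a negation node we go to the child. At a combination node that computes one of its children up to negation, we go to such a child. At any other node we stop. The last node computes a constant or a separable function.

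The walk defines a sequence $\emptyset=S_0\subset\dots\subset S_e$, obtained by adding variables one at a time. We first add those that $D$ never tests. When moving from $g$ to $g'$, we add those of $V(g)\setminus V(g')$. In each phase we use a fixed order, starting with the tested variable if there is one.

By induction, after each addition, $f[S_i,x]$ is the function of the node being entered, up to negation. So the *state* $(S_i,f[S_i,x])$ is determined by an edge of $D$ (or the initial phase), the index $i$, and a sign. Over all $x$, there are at most $2(2|D|+1)(|X|+1)\le12|X||D|$ states.

By Lemma 7, $S_e$ is not open. By Lemma 6, there is therefore a first index $i$ with $\mathrm{cut}(S_i)\ge md$. As $G$ has degree at most 6, we have $\mathrm{cut}(S_i)\le md+5$, so $S_i$ is open, again by Lemma 6. Thus every independent set reaches a state to which Lemma 8 applies. There must then be at least $e^{md/768}$ states. ∎

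*Proof of Theorem 4.* Let $\ell=k-3$. In the general case, take $r=\ell-2$ and all sets of size between 2 and $r$, so that $m=2^\ell-2\ell-2$. In the monotone case, take $r=\lfloor\ell/2\rfloor$ and all sets of size $r$, so that $m=\Theta(2^k/\sqrt k)$. In both cases $\binom{\ell}{r+1}\le m$.

We have $|X|\le k2^k9^d$. Choose the largest $d$ with $k2^k9^d\le n$. Since $2^k\le n^{1/4}$, for large $k$ we get $3^d\ge n^{1/3}\ge md$. In particular, $d=\Omega(\log n)$. Lemma 5 gives the circuit, and Lemma 9 gives the bound $n^{\Omega(m)}$. ∎

Comparing Theorem 4 with Lemma 2 gives a lower bound on factor width, which matches Theorem 3.

**Corollary 10.** *For $k$ large enough, the largest factor width of a circuit of treewidth at most $k$ is $2^{\Theta(2^k)}$. For monotone circuits, it is $2^{\Theta(2^k/\sqrt k)}$.*

## 5 Lower Bounds on Compressed SDDs

For fixed $k$, compressed SDDs have linear size [6], so Theorem 4 cannot extend to them for all $n$. We show that a similar bound holds until $n$ is triply exponential in $k$.

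**Theorem 11.** *There is $\varepsilon>0$ such that, for $k$ large enough and $n\ge16^k$, there is a circuit with at most $n$ variables and treewidth at most $k$ for which every compressed SDD has size at least $\min\{n^{2^{\varepsilon k}},\,2^{2^{2^{\varepsilon k}}}\}$. This holds for every v-tree, even one with additional unused variables.*

The proof has three steps. We first show that a small compressed SDD contains a function that runs all tests at once on a large subtree. A rank argument then constrains the v-tree below this function. Last, we find a v-tree node at which this function has too many projections.

**Construction.** Let $m$ be a large power of two, and let $2\log m\le d\le2^{m/8}$. Let $\Gamma$ now be the complete ternary tree of height $3d$. Its subtrees of height $2d+1$ are called *regions*. Each node $u$ has a *block* $B_u$ of $m$ *rows*, numbered from 0 to $m-1$, with $8m$ variables each. We write $X_R$ for the variables of a subtree $R$, and $X=X_\Gamma$.

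Fix a valuation. A row has *name* $i$, for $0\le i<m$, if it has exactly $2m+2i$ marks. It is *heavy* if it has at least $4m$ marks, and *saturated* if it has $8m$ marks. A node is *active* if it has a heavy row. The *pointer* of a node of a region is the total number of marks of its neighbors in that region, modulo $m$. Test $i$ consists of two conditions:

- **(N$_i$)** No two adjacent nodes both have a row with name $i$.
- **(P$_i$)** If a node $u$ of a region is active and has pointer $i$, then row $i$ of $B_u$ is not heavy, and row $i$ is not saturated in any block of that region.

We set $g(x)=1$ if and only if $x$ passes test $|x|\bmod m$. A valuation is *valid* if it passes all tests.

**Lemma 12.** *The function $g$ has a circuit of treewidth $O(\log m)$.*

*Proof.* We use modules of $O(\log m)$ gates. A chain of modules scans each block, counting the marks of the current row, and those of the block modulo $m$. One module per node of $\Gamma$ adds up the block counts, which yields $i=|x|\bmod m$ at the root.

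Given $i$, each chain also computes four bits: whether some row has name $i$, whether some row is heavy, whether row $i$ is heavy, and whether row $i$ is saturated. One or-gate per region collects the last of these bits. The module of each node then checks (N$_i$) and (P$_i$) from the data of its neighbors, and one and-gate collects the results.

The modules form a tree. Each bag contains two adjacent modules, the bits of $i$, the output, and the or-gate of the current region. ∎

**The functions in a compressed SDD.** Fix a compressed SDD $D$ for $g$, and let $M=2|D|+2$. For a v-tree node $v$, let $\mathcal F_v$ consist of the constants, the functions of the nodes attached at or below $v$, and their negations. We see them as functions on $Z_v$. Clearly $|\mathcal F_v|\le M$.

**Lemma 13.** *Let $w$ be a v-tree node and $\varphi\in\mathcal F_w$.*

*(a) If $w$ has left child $w_1$ and right child $w_2$, then for each $x\subseteq Z_{w_1}$, the subfunction $\varphi(x,\cdot)$ is in $\mathcal F_{w_2}$, and the class $\{x':\varphi(x',\cdot)=\varphi(x,\cdot)\}$ is in $\mathcal F_{w_1}$.*

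*(b) Let $v$ be at or below $w$. Fix the variables of $Z_w\cap Z_v^<$ in $\varphi$, and quantify those of $Z_w\cap Z_v^>$, all universally or all existentially. The result is in $\mathcal F_v$.*

*(c) Let $v$ be at or below $w$. Every function obtained by fixing $Z_w\setminus Z_v$ in $\varphi$ is in the real linear span of $\mathcal F_v$.*

*Proof.* For (a), negating $\varphi$ negates the subfunctions and preserves the classes, so we can ignore negation. If $\varphi$ is a decomposition attached to $w$, its subfunctions are its subs, and by compression its classes are its primes. Otherwise $\varphi$ is in $\mathcal F_{w_1}$ or $\mathcal F_{w_2}$, and the claim is immediate.

For (b), the functions $\forall Z_{w_2}\,\varphi$ and $\neg\exists Z_{w_2}\,\varphi$ are classes or are empty. So (a) lets us descend from $w$ to $v$ one step at a time. For (c), we descend in the same way, noting that fixing $Z_{w_2}$ gives a disjoint union of classes. ∎

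We will use nothing else about $D$, which lets us remove unused variables from the v-tree. Given such a variable, keep in each family only the functions that do not depend on it. Their subfunctions and classes do not depend on it either. By (b), the functions kept at its parent also belong to the family of its sibling. So (a), and with it (b) and (c), still holds when we replace the parent by the sibling.

From now on, the v-tree is over $X$, and we assume for contradiction that
$$M\le2^{md/200}.$$

**Thin sets.** For $S\subseteq X$ and adjacent nodes $u,u'$, the *weight* of the ordered pair $(u,u')$ is the smaller of two numbers: the number of rows of $B_u$ that meet $S$, and the number of rows of $B_{u'}$ that meet $X\setminus S$. Let $\partial_R(S)$ be the total weight of the ordered pairs in a subtree $R$. We call $S$ *thin in $R$* if $\partial_R(S)\le md/8$.

Let $\mathrm{maj}(S)$ be the set of nodes with at least $m/2$ rows that each have at least $4m$ variables in $S$.

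**Lemma 14.** *Let $R$ have height $h\ge d$, and let $\emptyset=S_0\subseteq\dots\subseteq S_e$ be thin in $R$, with $X_R\subseteq S_e$. Then some $S_{j+1}\setminus S_j$ contains all variables of a subtree of $R$ of height $h-d+1$.*

*Proof.* An edge leaving $\mathrm{maj}(S_j)$ has weight at least $m/2$, so $R$ has at most $d/4$ such edges. Apply Lemma 1(b) to the sets $\mathrm{maj}(S_j)$ and their complements. It shows that some subtree $R_0$ of height $h-\lfloor d/4\rfloor$ is split by none of these sets. Hence, for some $j$, it is disjoint from $\mathrm{maj}(S_j)$ and contained in $\mathrm{maj}(S_{j+1})$.

A block that meets both $S$ and $X\setminus S$ gives positive weight to each incident edge, in one direction at least. So at most $md/2$ blocks of $R$ are split by $S_j$ or $S_{j+1}$. As $m\le2^{d/2}$ and $d$ is large, $3^{\lfloor d/2\rfloor}>md/2$. Hence some subtree rooted $\lfloor d/2\rfloor$ levels below the root of $R_0$ has no split block. Its variables lie in $S_{j+1}\setminus S_j$, and its height is at least $h-d+1$. ∎

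**Links.** To prove that sets are thin, we embed set disjointness in the conditions (N$_i$). Given $S$ and $R$, orient each edge of $R$ in its heavier direction. One of the nine classes in the proof of Lemma 1(a) is then an induced matching of weight at least $\partial_R(S)/18$.

On each matching edge $(u,u')$, we create as many *links* as its weight. A link consists of a variable $a\in B_u\cap S$, a variable $b\in B_{u'}\setminus S$ and a name $i$. All these variables lie in different rows, and links on the same edge have different names.

Let $K$ be a set of links, and let $I,J\subseteq K$. We define a valuation $x_{I,J}$ as follows. For each link $(a,b,i)\in K$, mark $2m+2i-1$ fixed variables other than $a$ in the row of $a$, and do the same for $b$. Then mark $a$ if the link is in $I$, and mark $b$ if it is not in $J$.

Thus $x_{I,J}\cap S$ depends only on $I$, and $x_{I,J}\setminus S$ depends only on $J$. The size of $x_{I,I}$ does not depend on $I$. Moreover, let $y$ consist of fewer than $2m$ variables outside the rows used by $K$. Then:

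- **(L1)** $x_{I,I}\cup y$ is valid. Indeed, no row is heavy, each link gives its name to just one row, and the matching is induced.
- **(L2)** If $I\setminus J$ contains a link with name $i$, then $x_{I,J}\cup y$ violates (N$_i$) on an edge of $R$.

**Running all tests at once.** We can now carry out the first step.

**Lemma 15.** *There are a v-tree node $w$, a region $R^+$ with $X_{R^+}\subseteq Z_w$, a subtree $R$ of $R^+$ of height $2d$, and a function $p\in\mathcal F_w$ such that:*

*(a) $p(x)=0$ whenever $x$ violates some (N$_i$) or (P$_i$) inside $R^+$;*

*(b) $p(x)=1$ whenever $x\subseteq X_R$ is valid and $m$ divides $|x|$.*

*Proof.* Let $Y$ be the last $m$ leaves of the v-tree, and consider the path from the root to the first of them. Let $w_1,\dots,w_e$ be the left children that hang off this path, from left to right. The sets $Z_{w_j}$ partition $X\setminus Y$.

We claim that each $S=Z_{w_1}\cup\dots\cup Z_{w_j}$ is thin in $\Gamma$. Let $v$ be the sibling of $w_j$, so that $Z_v^<=S$ and $Z_v^>\subseteq Y$. Take the links for $S$ and $\Gamma$. We may assume that there are at least $2m$, as otherwise $\partial_\Gamma(S)\le36m\le md/8$. Discard those with a row that meets $Y$, of which there are at most $m$. Remove $m$ more, and keep their variables $b$, which lie in $Z_v$, as padding. Let $K$ be the remaining links.

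By Lemma 13(b), for each $I\subseteq K$ the function
$$\varphi_I=\forall Z_v^>\ g[S,x_{I,I}]$$
is in $\mathcal F_v$. These functions are distinct. Indeed, let $I\setminus J$ contain a link with name $i$. Choose a set $y$ of fewer than $m$ padding variables with $|x_{I,J}\cup y|\equiv i\pmod m$, and let $z=(x_{J,J}\setminus S)\cup y\subseteq Z_v$. Then $\varphi_I(z)=0$ by (L2), and $\varphi_J(z)=1$ by (L1). So $|K|\le\log M$, and
$$\partial_\Gamma(S)\le18(md/200+2m)\le md/8,$$
because $d$ is large. This proves the claim.

Apply Lemma 14 to these sets, preceded by $\emptyset$ and followed by $X$. As $Y$ is smaller than a block, we get a region $R^+$ and a node $w=w_j$ with $X_{R^+}\subseteq Z_w$. Let $R$ be the subtree rooted at a child of the root of $R^+$.

Let $w'$ be the parent of $w$, and let $\varphi=\forall Z_{w'}^>\,g[Z_{w'}^<,\emptyset]$, which is in $\mathcal F_{w'}$. We take for $p$ the class of $\emptyset$ for $\varphi$, which is in $\mathcal F_w$ by Lemma 13(a).

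For (a), note that $g$ is true on all subsets of $Y$, and that $Z_{w'}^>\subseteq Y$. So $p(x)=1$ implies $g(x\cup y)=1$ for all $y\subseteq Y$. By varying $|y|$ we select every test, and $y$ does not meet $X_{R^+}$.

For (b), let $z\subseteq X\setminus Z_w$. The valuations $x\cup z$ and $z$ select the same test, and both satisfy all conditions inside $R^+$. No other condition involves $X_R$. So $g(x\cup z)=g(z)$ for all such $z$, and $x$ is in the class of $\emptyset$. ∎

We fix $w$, $R$ and $p$ for the rest of the proof. The second step is the following.

**Lemma 16.** *For every $v$ at or below $w$, the set $Z_v$ is thin in $R$.*

*Proof.* Let $K$ be the set of all links for $Z_v$ and $R$. The induced matching misses some node of $R$. In its block, choose a set $y$ of fewer than $m$ variables such that $m$ divides $|x_{I,I}\cup y|$.

By (L1), (L2) and Lemma 15, the matrix with entries $p(x_{I,J}\cup y)$ has ones on the diagonal, and zeros wherever $I\not\subseteq J$. So its rank is $2^{|K|}$. By Lemma 13(c), this rank is at most $M$. Hence $\partial_R(Z_v)\le18\log M\le md/8$. ∎

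**Counting projections.** Call a node $v$ at or below $w$ *big* if $Z_v$ contains all variables of a subtree of $R$ of height 1. The next lemma is where the pointers are used.

**Lemma 17.** *If $v$ is big, then at most $d$ edges of $R$ leave $\mathrm{maj}(Z_v^<)$.*

*Proof.* Assume otherwise. Let $c_0$ be the root of a subtree witnessing that $v$ is big, and let $c_1,c_2$ be two of its leaves. No node of this subtree is in $\mathrm{maj}(Z_v^<)$. Apply Lemma 1(a) to the leaving edges, and drop the edge containing the parent of $c_0$, if there is one. We can keep an induced matching $(u_s,u'_s)$, for $1\le s\le\tau=\lceil d/10\rceil$, with $u_s\in\mathrm{maj}(Z_v^<)$ and $u'_s\notin\mathrm{maj}(Z_v^<)$. It avoids $c_0$ and all its neighbors.

For each $s$, choose a set $C_s$ of $m/4$ row indices, among the rows of $B_{u_s}$ that have at least $4m$ variables in $Z_v^<$. There are at least $\binom{m/2}{m/4}\ge2^{m/4}$ choices. For a tuple $\mathbf C=(C_1,\dots,C_\tau)$, let $x_{\mathbf C}$ mark exactly $4m$ variables of $Z_v^<$ in each chosen row.

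In $p$, fix the variables to the left of $Z_v$ according to $x_{\mathbf C}$, and quantify those to the right existentially. By Lemma 13(b), this gives a function $\psi_{\mathbf C}\in\mathcal F_v$. We claim that it determines the set $\{C_1,\dots,C_\tau\}$.

Let $C$ occur in $\mathbf C'$ but not in $\mathbf C$. We extend $x_{\mathbf C}$ to a valuation $x\subseteq X_R$, marking only variables outside $Z_v^<$:

1. Saturate the rows of $B_{c_1}$ whose index is not in $C$.
2. Put $i_0$ marks in $B_{c_0}$, for some $i_0\in C$.
3. For each $s$, put $i_s$ marks in $B_{u'_s}$, for some $i_s\in C\setminus C_s$. This index exists because $C$ and $C_s$ are distinct and have the same size.
4. Put fewer than $m$ marks in $B_{c_2}$, so that $m$ divides $|x|$.

In $x$, no row has a name. The active nodes are $c_1$, with pointer $i_0$, and the $u_s$, with pointers $i_s$. No row with index in $C$ is saturated, and no active node points to one of its heavy rows. So $x$ is valid, and $\psi_{\mathbf C}(x\cap Z_v)=1$ by Lemma 15(b).

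Now consider any valuation containing $x_{\mathbf C'}$ and $x\cap Z_v$, and let $s$ be such that $C'_s=C$. The node $u_s$ is active. If its pointer is in $C$, the corresponding row is heavy in $B_{u_s}$. Otherwise, that row is saturated in $B_{c_1}$. So $\psi_{\mathbf C'}(x\cap Z_v)=0$ by Lemma 15(a), which proves the claim.

Each set $\{C_1,\dots,C_\tau\}$ arises from at most $\tau^\tau\le2^{m\tau/8}$ tuples, as $\tau\le d\le2^{m/8}$. Hence $M\ge2^{m\tau/8}\ge2^{md/80}$, a contradiction. ∎

**Concluding the proof.** It remains to find a big node that contradicts Lemma 17.

*Proof of Theorem 11.* Let $R'$ be any subtree of $R$ of height $d$. Say that a v-tree node $v$ is *rich* if $Z_v$ contains all variables of a subtree of $R'$ of height 1. Let $v_0$ be a lowest rich node at or below $w$, and consider the path from a leaf below $v_0$ up to $w$.

By Lemma 16, the sets $Z_v$ along this path are thin in $R'$. By Lemma 14, some node of the path other than $w$ has a rich sibling. By the choice of $v_0$, that node is $v_0$ or an ancestor of $v_0$, so it is rich too. Let $v$ be the right one of these two siblings. Then $v$ is big, and $\mathrm{maj}(Z_v^<)$ contains one node of $R'$ and misses another.

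The sets $\mathrm{maj}(Z_v^<)$ for big $v$ form a chain, because the sets $Z_v^<$ are prefixes of one order. We have just shown that each subtree of $R$ of height $d$ is split by one of them. As $R$ has height $2d$, Lemma 1(b) gives a big $v$ such that at least $d+1$ edges of $R$ leave $\mathrm{maj}(Z_v^<)$. This contradicts Lemma 17. Therefore
$$2|D|+2>2^{md/200}.$$

Given $k$ and $n$, use Lemma 12 to choose a power of two $m=2^{\Theta(k)}$ such that the treewidth is at most $k$ and $\log m\le k/4$. Let $d=\min\{\lfloor(\log n)/6\rfloor,\,2^{m/8}\}$, which is at least $2\log m$. The number of variables is at most $12m^2\,27^d\le64^d\le n$. The displayed inequality gives size at least $\min\{n^{\Omega(m)},2^{2^{\Omega(m)}}\}$, as required. ∎

## 6 Application to Query Lineages

We now show that the monotone bound of Section 4 arises for a single fixed query.

**Preliminaries.** An *instance* $I$ is a finite set of facts, and its treewidth is that of its Gaifman graph. The *lineage* of a query $Q$ on $I$ is the function on the facts of $I$ that accepts the subinstances satisfying $Q$. We use the monadic Datalog query $Q$ for Horn reachability:
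$$T(x)\leftarrow\mathrm{In}(x),\qquad T(z)\leftarrow T(x),T(y),R(x,y,z),\qquad\mathrm{Goal}\leftarrow T(x),\mathrm{Out}(x).$$
This query can be expressed in monadic second-order logic, so its lineages have d-SDNNFs of linear size on instances of any fixed treewidth [1, 2].

**Result.** For decision diagrams, the degree of the polynomial grows with the treewidth as follows.

**Theorem 18.** *Let $k$ be large enough and $n\ge32^k$. On every instance with at most $n$ facts and treewidth at most $k$, the lineage of $Q$ has an OBDD of size $n^{O(2^k/\sqrt k)}$. On some such instance, every DLDD for the lineage has size $n^{\Omega(2^k/\sqrt k)}$.*

*Proof.* For the upper bound, see each fact as a Horn rule on the elements and on the symbol Goal. Take a binary tree decomposition in which each fact has a leaf bag of its own, and consider the induced v-tree. Let $v$ be a node, and let $B$ be its bag together with Goal. The rules in $Z_v$ share only symbols of $B$ with the other rules.

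A valuation of $Z_v$ defines a closure operator on $B$, which maps each set to the symbols of $B$ derivable from it. This operator determines the subfunction, because we can evaluate $Q$ by alternating it with the other rules until nothing changes. There are $2^{O(2^s/\sqrt s)}$ closure operators on $s$ elements [19], and $|B|\le k+2$. We conclude by Lemma 2.

For the lower bound, take the monotone circuit of Theorem 4 with at most $n/(ck)\ge16^k$ variables, for a large enough constant $c$. Replace the and-gates by chains of binary ones, starting from the variable in the case of $s_{j,u,i}$. The elements of the instance are the gates, and its facts are:

- $\mathrm{In}(x)$ for each variable $x$, and $\mathrm{Out}(z)$ for the output $z$;
- $R(x,y,z)$ for each gate $z=x\wedge y$;
- $R(x,x,z)$ for each input $x$ of an or-gate $z$.

There are at most $n$ facts. To bound the treewidth, delete the output and the gates $a_j$, as in Lemma 5. Compared with the graph obtained there, we have only subdivided edges, replaced isolated vertices by paths, and joined the two neighbors of some vertices of degree 2. These operations keep the treewidth at most 2, so the instance has treewidth at most $k$.

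Setting all $R$-facts and the Out-fact to true turns the lineage into the function of the circuit. Fixing variables does not increase the size of a DLDD, so Theorem 4 applies. ∎

## 7 Conclusion

The compilation theorem of [1] depends on its target being able to guess the values of gates. When the target only decides on variables and combines independent parts, the exponent of $n$ rises from 1 to $\Theta(2^k)$, or to $\Theta(2^k/\sqrt k)$ for monotone circuits. For compressed SDDs, it stays exponential in $k$ until $n$ is triply exponential.

Several questions remain. First, we use unbounded fan-in to store each address bit in a single gate, and we do not know the exact base of the exponent for circuits of fan-in two. Second, Theorem 11 gives the exponent $2^{\Omega(k)}$, and it would be interesting to reach $\Omega(2^k)$. That theorem also relies on compression, and says nothing about uncompressed SDDs. Last, Theorem 18 concerns one query, and one could try to classify monadic Datalog queries by how their exponent grows with the treewidth.
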